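\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rque}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal stability for Klartag's improved Lichnerowicz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klartag's improved Lichnerowicz inequality bounds the Poincar\'e constant of a uniformly log-concave measure on $\R^d$ in terms of its convexity parameter and its covariance. We prove that the relative deficit in this inequality is at least $c(w^4+d^{-1/3}w^2)$, where $c>0$ is universal and $w$ is the normalized quadratic Wasserstein distance to a measure with a Gaussian factor. This removes the Fisher information from a stability theorem of Courtade and Fathi, replaces $W_1$ by $W_2$, and lowers the exponent from $4$ to $2$ in fixed dimension. Examples in every dimension $d\geq2$ show that the estimate is optimal up to the value of $c$.
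\end{abstract}

\section{Introduction and main results}

Given a probability measure $\mu$ on $\R^d$, we write $C_P=C_P(\mu)$ for the best constant in the Poincar\'e inequality
$$\Var_\mu(f)\leq C_P\int|\nabla f|^2d\mu,$$
where $f$ ranges over locally Lipschitz functions. For $t>0$, we call $\mu$ $t$-log-concave if it has a density $e^{-V}$ for which $V-t|x|^2/2$ is convex, the value $+\infty$ being allowed. Such measures satisfy the classical Lichnerowicz (or Bakry--\'Emery) bound $C_P\leq1/t$, see \cite{BGL14}. This paper concerns near-equality in the following refinement.

\begin{thm}[Klartag \cite{Kla23}]\label{thm_klartag}
A $t$-log-concave probability measure with covariance matrix $A$ satisfies $C_P\leq\sqrt{\|A\|_{op}/t}$.
\end{thm}

We will work with the two scale-invariant quantities
$$\eps:=\frac1{C_P}\sqrt{\frac{\|A\|_{op}}t}-1\geq0,\qquad\delta:=1-t\|A\|_{op}\in[0,1).$$
The first is the deficit in Theorem \ref{thm_klartag}. The second compares the largest variance of $\mu$ with that of $\gamma_{1/t}$, the centered Gaussian measure on $\R$ with variance $1/t$.

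Theorem \ref{thm_klartag} was a step towards the Kannan--Lov\'asz--Simonovits conjecture $C_P\leq C\|A\|_{op}$, which has recently been proved (see \cite{BKL26,BK26} and the work of Song and Zhang discussed there). That bound shows that $\eps$ is large when $t\|A\|_{op}$ is small. It gives no information on $\eps$ once $t\|A\|_{op}\geq C^{-2}$, and we do not use it.

Equality in the classical bound forces $\mu$ to have a Gaussian factor \cite{CZ17}, and this was made quantitative in \cite{DPF17,CF20}. Courtade and Fathi \cite{CF24} showed that $\eps=0$ also forces a Gaussian factor, and they proved a stability estimate. In the normalization $\|A\|_{op}=1$, it says that after a rotation and a translation,
\begin{equation}\label{eq_CF}
\eps\geq c\,\frac{1\wedge W_1(\mu,\bar\mu\otimes\gamma_{1/t})^4}{(1+\beta)^2},\qquad\beta^2:=\sup_{|v|=1}\int\langle\nabla V,v\rangle^2d\mu .
\end{equation}
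Here and below, $\bar\mu$ is the law of the first $d-1$ coordinates. The Fisher information $\beta^2$ is not controlled by $t$ and $A$. For instance, it is infinite for a Gaussian measure conditioned on a convex body.

We first strengthen Theorem \ref{thm_klartag} with no additional assumption on the measure. Throughout, $c$ and $C$ are positive universal constants, which may change from line to line.

\begin{thm}[Covariance estimate]\label{thm_cov}
Every $t$-log-concave probability measure on $\R^d$ satisfies
$$\eps\geq10^{-4}\,\delta^2\qquad\text{and}\qquad\eps\geq c\,d^{-1/3}\,\delta .$$
\end{thm}

Our main result is deduced from it.

\begin{thm}[Stability]\label{thm_stab}
Let $\mu$ be a $t$-log-concave probability measure on $\R^d$ with covariance matrix $A$. Translate and rotate it so that it is centered and the last coordinate is a direction of largest variance, and set $w:=\sqrt t\,W_2(\mu,\bar\mu\otimes\gamma_{1/t})$. Then
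$$C_P\leq\frac1{1+c\,(w^4+d^{-1/3}w^2)}\sqrt{\frac{\|A\|_{op}}t}.$$
The dimension-free part holds with the explicit constant $\eps\geq10^{-5}w^4$.
\end{thm}

\begin{rque}
When $\|A\|_{op}=1$, we have $w\geq\frac12(1\wedge W_2)$, where $W_2=W_2(\mu,\bar\mu\otimes\gamma_{1/t})$. This is clear if $t\geq1/4$, and otherwise it follows from $W_2\geq t^{-1/2}-1$. Theorem \ref{thm_stab} therefore contains \eqref{eq_CF}, with the factor $(1+\beta)^2$ deleted and with $W_2$ in place of $W_1$.
\end{rque}

One might expect a dimension-free bound of order $w^2$, as \cite{CF20} provides in $W_1$ for the classical inequality. There is none: both terms in Theorem \ref{thm_stab} have the right order, even if the direction of the Gaussian factor may be chosen freely.

\begin{thm}[Optimality]\label{thm_opt}
For every $d\geq2$ and $\kappa\in(0,1]$, there is a $1$-log-concave probability measure $\mu$ on $\R^d$ whose deficit (with $t=1$) satisfies
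$$\eps\leq C(\kappa^4+d^{-1/3}\kappa^2),$$
and such that $W_2(\mu,\pi)\geq c\kappa$ for every probability measure $\pi$ which is of the form $\nu\otimes\gamma_1$ after some rotation and translation.
\end{thm}

These measures have $\delta\geq c\kappa^2$, by \eqref{eq_W2} below, so Theorem \ref{thm_cov} is optimal in the same sense. We have not tried to optimize the numerical constants. The three theorems are proved, in order, in the next section.

\section{Proofs}

We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of vectors, matrices and tensors, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Operators act on tensor-valued functions entrywise, and variances are summed over entries. Differentiation adds a last index. When $\mu$ is centered, we set $\ell(v):=\int v\otimes x\,d\mu$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_bessel}
|\ell(v)|^2\leq\|A\|_{op}\Var_\mu(v).
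\end{equation}
We also use the Brascamp--Lieb inequality \cite{BL76}: for a probability density $e^{-V}$ on an open convex set, with $\nabla^2V>0$, the variance of $g$ is at most the mean of $\langle(\nabla^2V)^{-1}\nabla g,\nabla g\rangle$.

Let $\mathcal A$ be the class of smooth functions on $\R^d$ whose derivatives of all orders grow at most polynomially. We call a $t$-log-concave measure \emph{regular} if $V\in\mathcal A$ and $\nabla^2V$ is bounded. The following facts can be found in \cite[Section 2]{BKL26}. For regular $\mu$, the operator $\cL=\Delta-\nabla V\cdot\nabla$ has a centered eigenfunction $f\in\mathcal A$ with $\cL f=-C_P^{-1}f$. For every centered $v\in\mathcal A$, there is a unique centered $\psi=(-\cL)^{-1}v\in\mathcal A$ with $-\cL\psi=v$. On $\mathcal A$ we have $\int(\cL g)h\,d\mu=-\int\nabla g\cdot\nabla h\,d\mu$, and Bochner's formula gives
\begin{equation}\label{eq_bochner}
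\|\cL g\|^2\geq\|\nabla^2g\|^2+t\|\nabla g\|^2 .
\end{equation}
The convolution of a $t$-log-concave measure with a Gaussian of covariance $rI$ is regular and $t/(1+tr)$-log-concave. Covariances and Poincar\'e inequalities pass to the limit $r\to0$. It is therefore enough to prove Theorem \ref{thm_cov} for regular measures.

\subsection{Proof of Theorem \ref{thm_cov}}

If $\eps$ is small, the eigenfunction $f$ is close in $L^2$ to a linear function. In \cite{CF24}, the Fisher information is used to deduce that their gradients are close. We avoid this step. The centered first and second derivatives of $f$ are close to approximate eigenfunctions, and we apply Klartag's argument to these in turn. This gives a lower bound on the third moments of $\mu$, which is incompatible with the upper bound below unless $\delta$ is small. Iterating $\nabla(-\cL)^{-1}$ and using the approximate symmetry of the resulting tensors is an idea that also appears in the criterion of Song and Zhang, see \cite[Section 3]{BKL26}.

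The upper bound comes from the moment map computation of Chen and Klartag \cite{CK26}, in the anisotropic form of Letwin \cite[Theorem 2.5]{Let26} and Bizeul \cite{Biz26}. We follow that computation, but keep the term containing $\nabla^2V$.

\begin{prop}\label{prop_third}
Let $\mu$ be centered, regular and $t$-log-concave, and set $T_l:=\frac12\int x_l\,x\otimes x\,d\mu$. For every symmetric matrix $M$, with $B:=(M^2)^{1/2}$,
$$\sum_{l=1}^d\Tr(MT_lMT_l)\leq\frac{\|A\|_{op}}{1+2t}\Big((1-2t)\Tr(BABA)+t\Tr(BAB)\Big).$$
\end{prop}

\begin{proof}
Both sides are continuous functions of the moments of $\mu$. By conditioning on large balls and recentering, it suffices to treat a centered measure $e^{-V}\mathbf 1_\Omega\,dx$, where $\Omega$ is an open ball, $V$ is smooth on $\R^d$ and $\nabla^2V\geq tI$.

In this setting \cite{CEK15,Kla14}, there is a smooth convex function $\varphi$ on $\R^d$ such that $\nu=e^{-\varphi}dy$ is a probability measure and $\nabla\varphi:\R^d\to\Omega$ is a diffeomorphism sending $\nu$ to $\mu$. Its Hessian $\tau:=\nabla^2\varphi$ is positive definite, and is bounded by \cite[Theorem 1]{Kla14}. The operator
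$$\cG g:=\Tr(\tau^{-1}\nabla^2g)-\nabla V(\nabla\varphi)\cdot\nabla g$$
satisfies $\int h\,\cG g\,d\nu=-\int\langle\tau^{-1}\nabla g,\nabla h\rangle d\nu$ when $g$ or $h$ has compact support. Differentiating twice the equation $\log\det\tau=V(\nabla\varphi)-\varphi$ gives
$$\cG\tau=-\tau+\tau\,\nabla^2V(\nabla\varphi)\,\tau+Q,\qquad Q_{ij}:=\Tr(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).$$
Let $F:=\Tr(B\tau B\tau)$ and $\Gamma:=\sum_{i,j}(\tau^{-1})_{ij}\Tr(B\,\partial_i\tau\,B\,\partial_j\tau)\geq0$, so that
$$\tfrac12\cG F=\Tr(B\tau B\,\cG\tau)+\Gamma.$$
At a given point, choose a basis $(e_i)$ such that $\tau^{-1}=\sum e_i\otimes e_i$ and $B=\sum b_i\,e_i\otimes e_i$. The numbers $p_{ijk}:=\nabla^3\varphi(e_i,e_j,e_k)$ are symmetric in their indices, so
$$\Tr(B\tau BQ)=\sum_{i,j,k}b_i^2p_{ijk}^2\geq\sum_{i,j,k}b_ib_jp_{ijk}^2=\Gamma .$$
Since $B\tau B\geq0$ and $\tau\nabla^2V\tau\geq t\tau^2\geq t(2\tau-I)$, we obtain
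\begin{equation}\label{eq_GF}
\tfrac12\cG F\geq(2t-1)F-t\Tr(B\tau B)+2\Gamma .
\end{equation}

To integrate this, take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\chi_k:=\chi(\varphi/k)$ has compact support, and $\cG\varphi=d-\nabla V(\nabla\varphi)\cdot\nabla\varphi$ is bounded. With $h(r):=\int_r^\infty|\chi''|$, we have
$$\int|\chi''(\varphi/k)|\,\langle\tau^{-1}\nabla\varphi,\nabla\varphi\rangle\,d\nu=k\int h(\varphi/k)\,\cG\varphi\,d\nu=O(k).$$
The chain rule then gives $\int|\cG\chi_k|\,d\nu=O(1/k)$. As $F$ is bounded, $\int\chi_k\,\cG F\,d\nu=\int F\,\cG\chi_k\,d\nu$ tends to $0$. By Fatou's lemma, the right-hand side of \eqref{eq_GF} has nonpositive integral.

Integration by parts gives $\int\tau\,d\nu=A$. Hence
$$J:=\Var_\nu(B^{1/2}\tau B^{1/2})=\int F\,d\nu-\Tr(BABA),$$
and $J\leq\int\Gamma\,d\nu$ by the Brascamp--Lieb inequality. It follows that
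$$(1+2t)J\leq(1-2t)\Tr(BABA)+t\Tr(BAB).$$
Another integration by parts gives $\int x_ix_jx_l\,d\mu=\int(\tau_{ij}\partial_l\varphi+\tau_{il}\partial_j\varphi)\,d\nu$. Permuting the indices, we deduce that $T_l=\int\tau\,\partial_l\varphi\,d\nu$. Thus \eqref{eq_bessel}, applied to $B^{1/2}\tau B^{1/2}$ as a function of $x=\nabla\varphi$, yields $\sum_l\Tr(BT_lBT_l)\leq\|A\|_{op}J$. Finally, $\Tr(MT_lMT_l)\leq\Tr(BT_lBT_l)$, as one sees by diagonalizing $M$.
\end{proof}

The next lemma is Klartag's argument for approximate eigenfunctions. Estimates of this kind, for functions that almost saturate the classical bound $1/t$, were obtained by Putterman \cite[Lemma 2 and Proposition 5]{Put26}.

\begin{lem}\label{lem_approx}
Let $\mu$ be centered, regular and $t$-log-concave, with $C_P=1$. Set $D(v):=\|\nabla v\|^2-\Var_\mu(v)\geq0$. If $v\in\mathcal A$ is centered, possibly tensor-valued, and $\psi=(-\cL)^{-1}v$, then $\int\nabla\psi\,d\mu=\ell(v)$ and
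\begin{enumerate}
\item[(i)] $|\int\nabla v\,d\mu-\ell(v)|^2\leq D(v)$;
\item[(ii)] $\|\nabla v-\nabla\psi\|^2\leq D(v)$ and $\|\nabla\psi\|^2\geq\|v\|^2-D(v)$;
\item[(iii)] $D(\nabla\psi)+t\|v\|^2\leq|\ell(v)|^2+2D(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $v$ is scalar. The identity is an integration by parts. For (i), apply the Cauchy--Schwarz inequality for the nonnegative form $D$ to $v$ and $\langle a,x\rangle$, and use $D(\langle a,x\rangle)\leq|a|^2$. For (ii), note that
$$\|\nabla v-\nabla\psi\|^2+\big(\|v\|^2-\|\nabla\psi\|^2\big)=D(v).$$
The second term is nonnegative, since $\|\nabla\psi\|^2=\int v\psi\,d\mu\leq\|v\|\,\|\nabla\psi\|$. Finally, \eqref{eq_bochner} for $\psi$ reads
$$\|v\|^2\geq D(\nabla\psi)+(1+t)\|\nabla\psi\|^2-|\ell(v)|^2,$$
and (iii) follows from (ii) and $t\leq1$.
\end{proof}

\begin{proof}[Proof of the first inequality in Theorem \ref{thm_cov}]
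Let $\mu$ be regular, centered and dilated so that $C_P=1$. Put $s:=\|A\|_{op}$ and $\alpha:=s-t$. Then $t\leq s\leq1$, by Theorem \ref{thm_klartag} and by testing the Poincar\'e inequality on linear functions. Since $1+\eps=(1-\alpha/s)^{-1/2}$, we have
\begin{equation}\label{eq_alpha}
0\leq\alpha\leq\alpha/s\leq2\eps .
\end{equation}

\emph{Step 1: the eigenfunction.} Let $-\cL f=f$ with $\|f\|=1$, and set
$$m:=\ell(f)=\int\nabla f\,d\mu,\qquad u:=\nabla f-m,\qquad U:=\|u\|^2=1-|m|^2 .$$
Lemma \ref{lem_approx}(iii) with $v=\psi=f$, together with \eqref{eq_bessel}, gives $D(u)+t\leq|m|^2\leq s$. Therefore
\begin{equation}\label{eq_step1}
D(u)\leq\alpha,\qquad1-s\leq U\leq1-t .
\end{equation}

\emph{Step 2: its gradient is almost affine.} Let $\psi:=(-\cL)^{-1}u$, $N:=\nabla\psi$ and $K:=\ell(u)=\int N\,d\mu$. Lemma \ref{lem_approx}(iii) with $v=u$ gives
\begin{equation}\label{eq_step2}
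D(N)+\big(sU-|K|^2\big)\leq\alpha U+2\alpha\leq3\alpha ,
\end{equation}
and both terms on the left are nonnegative. Let $M$ be the symmetric part of $K$. The matrix $\int\nabla u\,d\mu=\int\nabla^2f\,d\mu$ is symmetric, so (i) gives $|K-M|^2\leq\alpha$. Hence
\begin{equation}\label{eq_M}
0\leq sU-|M|^2\leq4\alpha .
\end{equation}
Since $\int\langle u,Mx\rangle d\mu=|M|^2$, expanding the square shows that for every $a>0$,
\begin{equation}\label{eq_expand}
a\,\|u-a^{-1}Mx\|^2+a^{-1}\Tr\big(M^2(aI-A)\big)=aU-|M|^2 .
\end{equation}
Take $a=s$, and set $r:=u-s^{-1}Mx$ and $\sigma:=\Tr(M^2(sI-A))\geq0$. We get
\begin{equation}\label{eq_r}
s\|r\|^2\leq4\alpha,\qquad\sigma\leq4\alpha .
\end{equation}

\emph{Step 3: a lower bound on third moments.} Let $P:=s(1-s)U$ and $\Theta:=\ell(N)$, that is, $\Theta_{ijl}=\int\partial_j\psi_i\,x_l\,d\mu$. By (ii) with $v=u$, we have $\Var_\mu(N)=\|N\|^2-|K|^2\geq(1-s)U-\alpha$. Now (iii) with $v=N-K$, together with \eqref{eq_step2}, gives
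\begin{equation}\label{eq_lower}
|\Theta|^2\geq t\Var_\mu(N)-6\alpha\geq t(1-s)U-7\alpha\geq P-8\alpha .
\end{equation}
We compare $\Theta$ with the tensor $R_{ijl}:=s^{-1}(MT_l)_{ij}$. Integrating $-\cL\psi_i=u_i$ against $x_jx_l$ gives
$$\tfrac12(\Theta_{ijl}+\Theta_{ilj})=\tfrac12\int u_ix_jx_l\,d\mu=R_{ijl}+\tfrac12\int r_ix_jx_l\,d\mu .$$
For symmetric $H$, the Poincar\'e inequality gives $\Var_\mu(\frac12\langle Hx,x\rangle)\leq s|H|^2$. By duality, applied to each centered function $r_i$, the last tensor has norm at most $\sqrt s\,\|r\|\leq2\sqrt\alpha$. By (i) and \eqref{eq_step2}, $\Theta$ is within $\sqrt{3\alpha}$ of $\int\nabla^2\psi\,d\mu$, which is symmetric in $(j,l)$. So $\Theta$ is within $\sqrt{3\alpha}$ of its own symmetrization in $(j,l)$, and
\begin{equation}\label{eq_close}
|\Theta-R|\leq4\sqrt\alpha .
\end{equation}
By \eqref{eq_bessel} and (ii), $\Theta$ is also within $\sqrt\alpha$ of $\ell(\nabla^2f)$, which is symmetric in $(i,j)$. The part $R'$ of $R$ that is antisymmetric in $(i,j)$ thus satisfies $|R'|\leq5\sqrt\alpha$, and
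\begin{equation}\label{eq_commute}
s^{-2}\sum_l\Tr(MT_lMT_l)=\sum_{i,j,l}R_{ijl}R_{jil}=|R|^2-2|R'|^2\geq|R|^2-50\alpha .
\end{equation}

\emph{Step 4: comparison with the upper bound.} With $B=(M^2)^{1/2}$ we have $0\leq BAB\leq sM^2$. It follows that $\Tr(BAB)\leq s|M|^2$ and $0\leq s\Tr(BAB)-\Tr(BABA)\leq s\sigma$. Consequently,
$$(1-2t)\Tr(BABA)+t\Tr(BAB)\leq\big(2t(1-s)+\alpha\big)\,s|M|^2+2ts\sigma .$$
Since $2t/(1+2t)\leq2/3$, Proposition \ref{prop_third} and \eqref{eq_M}, \eqref{eq_r}, \eqref{eq_commute} give
$$|R|^2\leq\big(\tfrac23(1-s)+\alpha\big)|M|^2+\sigma+50\alpha\leq\tfrac23P+55\alpha .$$
Combining this with \eqref{eq_lower} and \eqref{eq_close}, we find
$$P-8\alpha\leq|\Theta|^2\leq\tfrac54|R|^2+5|\Theta-R|^2\leq\tfrac56P+149\alpha ,$$
so $P\leq1000\alpha$. By \eqref{eq_alpha} and \eqref{eq_step1},
\begin{equation}\label{eq_key}
(1-s)^2\leq(1-s)U\leq2000\,\eps .
\end{equation}
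Finally, $\delta=1-s^2+s\alpha\leq2(1-s)+\alpha$ and $\alpha\leq\sqrt\alpha\leq\sqrt{2\eps}$. Hence $\delta\leq100\sqrt\eps$.
\end{proof}

For the second inequality, we will show that the quadratic form associated with $M$ has variance $O(\eps)$. The next proposition limits how small such a variance can be, and is the source of the exponent $1/3$. We write $\|M\|_3$ for the $\ell^3$ norm of the eigenvalues of $M$.

\begin{prop}\label{prop_schatten}
Let $\mu$ be centered, regular and $1$-log-concave, with covariance matrix $A$. For every symmetric matrix $M$, the function $q(x):=\frac12\langle Mx,x\rangle$ satisfies
$$\|M\|_3^2\leq C\Big(\Var_\mu(q)+\Tr\big(M^2(I-A)\big)\Big).$$
\end{prop}

\begin{proof}
We use the equivalence of moments of polynomials \cite{Bou91,CW01}: there is a universal $C_0$ such that $\E|g|^3\leq C_0(\E g^2)^{3/2}$ for every polynomial $g$ of degree at most $2$, under every log-concave probability measure.

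Let $p:=\|M\|_3$ and $\omega^2:=\Var_\mu(q)+\Tr(M^2(I-A))$, and recall that $A\leq I$. We may assume that $p>C_0\omega$. Replacing $M$ by $-M$ if needed, we may also assume that its positive part satisfies $\Tr(M_+^3)\geq p^3/2$.

For $0\leq r\leq\theta:=1/(2p)$, let $\mu_r$ be the probability measure proportional to $e^{-rq}\mu$, with mean $b_r$ and covariance $A_r$. The Hessian of its potential is at least $I+rM\geq I/2$. By the Brascamp--Lieb inequality, $C_P(\mu_r)\leq2$ and $A_r\leq(I+rM)^{-1}\leq2I$.

The derivative of $v(r):=\Var_{\mu_r}(q)>0$ is minus the third central moment of $q$, so $|(v^{-1/2})'|\leq C_0/2$. Hence $v(r)^{-1/2}\geq\omega^{-1}-C_0/(4p)$, and $v\leq4\omega^2$ on $[0,\theta]$.

Let $H:=M_+^2$, so that $|H|\leq p^2$. By the Poincar\'e inequality, $\langle H(x-b_r),x-b_r\rangle$ has variance at most $16|H|^2$ under $\mu_r$. Therefore
$$\Big|\frac d{dr}\Tr(HA_r)\Big|=\big|\Cov_{\mu_r}\big(q,\langle H(x-b_r),x-b_r\rangle\big)\big|\leq8\omega p^2 .$$
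Integrating over $[0,\theta]$ gives $\Tr(H(I-A_\theta))\leq\omega^2+4\omega p$. On the other hand,
$$\Tr(H(I-A_\theta))\geq\Tr\big(H(I-(I+\theta M)^{-1})\big)\geq\tfrac23\theta\Tr(M_+^3)\geq p^2/6 .$$
These two bounds imply $p\leq25\omega$.
\end{proof}

\begin{proof}[Proof of the second inequality in Theorem \ref{thm_cov}]
We return to the normalization and notation of the proof of the first inequality. Taking $a=1$ in \eqref{eq_expand}, and using \eqref{eq_M} and \eqref{eq_key}, we get
\begin{equation}\label{eq_a1}
\|u-Mx\|^2+\Tr(M^2(I-A))=U-|M|^2\leq(1-s)U+4\alpha\leq C\eps .
\end{equation}
Since $|m|^2\geq t$, we also have
$$\|f-\langle m,x\rangle\|^2\leq1-(2-s)|m|^2\leq(1-s)^2+2\alpha\leq C\eps .$$
Let $q:=\frac12\langle Mx,x\rangle$. The gradient of $f-\langle m,x\rangle-q$ is $u-Mx$, so the Poincar\'e inequality and the last two displays give $\Var_\mu(q)\leq C\eps$. Moreover $|M|^2\leq1-t\leq\delta$, whence
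$$\Tr(M^2(I-tA))\leq\Tr(M^2(I-A))+\delta^2\leq C\eps .$$
Proposition \ref{prop_schatten}, applied to the image of $\mu$ under $x\mapsto\sqrt t\,x$, now yields $\|M\|_3^2\leq C\eps$. By H\"older's inequality, $|M|^2\leq d^{1/3}\|M\|_3^2\leq Cd^{1/3}\eps$. With \eqref{eq_step1} and \eqref{eq_a1}, we conclude that $\delta\leq2U+\alpha\leq Cd^{1/3}\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_stab}}

By Theorem \ref{thm_cov}, it suffices to show that
\begin{equation}\label{eq_W2}
w^2\leq3\delta .
\end{equation}
As in the work of De Philippis and Figalli \cite{DPF17}, we start from Caffarelli's theorem \cite{Caf00}: the Brenier map $T$ from the standard Gaussian measure to a $1$-log-concave probability measure is $1$-Lipschitz.

\begin{proof}[Proof of \eqref{eq_W2}]
By scaling, we may take $t=1$. Let $G=(\bar G,G_d)$ be a standard Gaussian vector in $\R^{d-1}\times\R$, and write $T=(\bar T,T_d)$. Almost surely, $J:=\nabla T(G)$ is symmetric with $0\leq J\leq I$, so that $(I-J)^2\leq I-J^2$. The Gaussian Poincar\'e inequality gives $1-\delta=\Var(T_d(G))\leq\E|Je_d|^2$, and hence
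$$\E|(I-J)e_d|^2\leq\delta .$$
Let $G'$ be a standard Gaussian variable independent of $G$. We apply the Gaussian Poincar\'e inequality to the centered variable $T_d(G)-G_d$, and then to $\bar T(\bar G,\cdot)$ conditionally on $\bar G$. This gives
$$\E(T_d(G)-G_d)^2\leq\delta,\qquad\E|\bar T(G)-\bar T(\bar G,G')|^2\leq2\,\E|\partial_d\bar T(G)|^2\leq2\delta .$$
Since $T(G)$ has law $\mu$ and $(\bar T(\bar G,G'),G_d)$ has law $\bar\mu\otimes\gamma_1$, this proves \eqref{eq_W2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_opt}}

We confine a Gaussian vector near the boundary of a circular cone of slope $\kappa$. In high dimension, the variance along the axis drops to about $1-2\kappa^2$, while the Poincar\'e constant only drops to about $1-\kappa^2$. Theorem \ref{thm_klartag} is then an equality to first order in $\kappa^2$. Auxiliary coordinates prevent a Gaussian factor from appearing in the directions orthogonal to the axis.

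\begin{proof}
After changing the constants, we may assume that $\kappa\leq10^{-2}$. Let $n_0:=10^{10}$. We first suppose that $d>2n_0$, and set
$$n:=\lfloor(d-1)/2\rfloor,\qquad\eta:=2\kappa^2+n^{-1/3}\leq10^{-3},\qquad\Lambda:=n^{1/6}/4 .$$

\emph{Step 1: the cone.} For $h\in\R$, let $(Y,Z)\in\R^n\times\R$ have the $1$-log-concave density proportional to
$$\exp\Big(-\tfrac12|y|^2-\tfrac12z^2-e^{\Lambda(|y|-\kappa z-h)}\Big),$$
and let $R:=|Y|$. The density of $R$ is proportional to $r^{n-1}e^{-r^2/2}g(r-h)$, where
$$g(a):=\int\exp\big(-e^{\Lambda(a-\kappa z)}\big)\,d\gamma_1(z).$$
The function $g$ is log-concave by Pr\'ekopa's theorem. It tends to $1$ at $-\infty$, so $\E R^2\to n$ as $h\to+\infty$. It decays faster than any exponential at $+\infty$, so $k:=-(\log g)'(-h)\to\infty$ as $h\to-\infty$. The ratio of the density of $R$ to $r^{n-1}e^{-kr}$ is nonincreasing, so in that limit $\E R^2\leq n(n+1)/k^2\to0$. By continuity, we can fix $h$ such that
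$$\E R^2=n(1-\eta).$$

Write $\xi:=e^{\Lambda(r-\kappa z-h)}$, $\phi(r):=r-(n-1)/r$ and $\rho:=\phi'=1+(n-1)/r^2$. The pair $(R,Z)$ has a density $e^{-\Phi}$ on $(0,\infty)\times\R$, with
$$\partial_r\Phi=\phi+\Lambda\xi,\qquad\partial_z\Phi=z-\kappa\Lambda\xi,\qquad
\nabla^2\Phi=\begin{pmatrix}\rho&0\\0&1\end{pmatrix}+\Lambda^2\xi\begin{pmatrix}1&-\kappa\\-\kappa&\kappa^2\end{pmatrix}.$$
We claim that
\begin{equation}\label{eq_three}
\E\rho^{-1}\leq\tfrac12,\qquad\E\rho\leq2+2\eta,\qquad\E\xi^{-1}\leq1 .
\end{equation}
The first bound is Jensen's inequality, since $\rho^{-1}=R^2/(R^2+n-1)$ and $\E R^2\leq n-1$.

For the second, we use the fact that $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}g_0(r)\,dr$ is log-concave on $(0,\infty)$ whenever $g_0$ is log-concave and integrable \cite{Bor73}. Comparing the values at $p=n-2,n,n+2$ gives $\E R^{-2}\,\E R^2\leq\frac{n(n+1)}{(n-1)(n-2)}$. Thus $\E\rho\leq1+\frac{n+1}{(n-2)(1-\eta)}\leq2+2\eta$.

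For the third, integration by parts gives $\E[\xi^{-1}\partial_r\Phi]=-\Lambda\E\xi^{-1}$, that is,
$$\Lambda=\E\big[\xi^{-1}(-\phi(R)-\Lambda)\big].$$
Given $R=r$, the variable $a=r-\kappa Z-h$ has a density proportional to $e^{ra/\kappa^2}$ times a function of $a$ alone. It is therefore stochastically increasing in $r$, and $\E[\xi^{-1}\mid R=r]$ is nonincreasing. The function $-\phi$ is also nonincreasing, and Jensen's inequality gives $-\E\phi(R)\geq(n\eta-1)/\sqrt n\geq2\Lambda$. Chebyshev's association inequality now yields $\Lambda\geq\Lambda\,\E\xi^{-1}$, which proves \eqref{eq_three}.

\emph{Step 2: variances.} Inverting the Hessian, with $j:=\rho^{-1}+(\Lambda^2\xi)^{-1}$, we find
$$\big((\nabla^2\Phi)^{-1}\big)_{zz}=\frac j{j+\kappa^2},\qquad\big((\nabla^2\Phi)^{-1}\big)_{rr}\leq\min\big(\rho^{-1},\,\kappa^2+(\Lambda^2\xi)^{-1}\big).$$
By \eqref{eq_three}, $\E j\leq\frac12+16\eta$. The Brascamp--Lieb and Jensen inequalities then give
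\begin{equation}\label{eq_vars}
\Var(Z)\leq1-2\kappa^2+C\kappa^2\eta,\qquad\Var(R)\leq16\eta,\qquad\Var(\phi(R))\leq\E\rho\leq3 .
\end{equation}
Let $\partial:=\kappa\partial_r+\partial_z$ and $S:=\partial\Phi=Z+\kappa\phi(R)$. Integration by parts gives $\E S=0$, $\E S^2=1+\kappa^2\E\rho$ and $\Cov(S,Z+\kappa R)=1+\kappa^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_CR}
\Var(Z+\kappa R)\geq\frac{(1+\kappa^2)^2}{1+\kappa^2\E\rho}\geq1-2\kappa^2\eta .
\end{equation}

\emph{Step 3: the measure and its deficit.} Let $b:=\cos-\int\cos\,d\gamma_{1/2}$. Fix a universal $c_0\in(0,1/4)$ so small that $(a,a')\mapsto-\log(1+c_0\sin(a)b(a'))$ has Hessian at least $-I/2$ on $\R^2$. Conditionally on $(Y,Z)$, let $\zeta_1,\dots,\zeta_n$ be independent, where $\zeta_i$ has density $1+c_0\sin(\kappa Y_i)\,b$ with respect to $\gamma_{1/2}$. Append independent coordinates with law $\gamma_{1/2}$ to $\zeta$, if needed, so that
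$$X:=(Y/\lambda,Z,\zeta),\qquad\lambda:=\sqrt{1+\kappa^2},$$
takes values in $\R^d$. Let $\mu$ be the law of $X$. It is $1$-log-concave, because $\lambda^2-\kappa^2\lambda^2/2\geq1$ and $2-1/2\geq1$.

The law of $(Y,Z)$ is invariant under orthogonal transformations of $Y$, and the conditional law of each $\zeta_i$ is even. So the covariance matrix $A$ is diagonal, with entries $(1-\eta)/\lambda^2$, $\Var(Z)$ and $1/2$. By \eqref{eq_vars} and $\eta\geq2\kappa^2$,
$$\|A\|_{op}\leq1-2\kappa^2+C\kappa^2\eta .$$
As a function of $X$, the variable $Z+\kappa R$ has squared gradient $1+\kappa^2\lambda^2$. Hence \eqref{eq_CR} gives $C_P(\mu)\geq1-\kappa^2-C\kappa^2\eta$, and
$$\eps\leq C\kappa^2\eta\leq C(\kappa^4+d^{-1/3}\kappa^2).$$

\emph{Step 4: no direction splits.} For smooth $F$ with $|\nabla F|\leq1$ and $\|\nabla^2F\|_{op}\leq1$, define
$$\cS(F):=\Cov(X,F(X))-\E\nabla F(X)\in\R^d .$$
Let $\pi$ have a Gaussian factor of variance $1$ along the unit vector $\theta$. We may assume $W_2(\mu,\pi)<\infty$. Let $X'\sim\pi$ be optimally coupled with $X$. Gaussian integration by parts gives $\Cov(\langle X',\theta\rangle,F(X'))=\E\,\partial_\theta F(X')$, so
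\begin{multline*}
\langle\cS(F),\theta\rangle=\Cov\big(\langle X-X',\theta\rangle,F(X)\big)+\Cov\big(\langle X',\theta\rangle,F(X)-F(X')\big)\\
-\E\big[\partial_\theta F(X)-\partial_\theta F(X')\big].
\end{multline*}
Since $\Var(F(X))\leq1$ and $\Var(\langle X',\theta\rangle)=1$, we obtain
\begin{equation}\label{eq_stein}
|\langle\cS(F),\theta\rangle|\leq3\,W_2(\mu,\pi).
\end{equation}
We use three test functions, in which $a$ is an arbitrary unit vector of the relevant dimension. The zero components below come from the symmetries noted in Step 3.
\begin{itemize}
\item For $F=\langle a,\zeta\rangle$, we have $\cS(F)=(0,0,-a/2)$.
\item For $F=\sum_{i\leq n}a_ib(\zeta_i)$, we have $\cS(F)=\big(c_1\lambda^{-1}\E[Y_1\sin(\kappa Y_1)]\,a,0,0\big)$, where $c_1:=c_0\int b^2d\gamma_{1/2}$. The Poincar\'e inequality gives $\E Y_1^4\leq5$, so
$$\E[Y_1\sin(\kappa Y_1)]\geq\kappa\,\E Y_1^2-\kappa^3\,\E Y_1^4/6\geq\kappa/2.$$
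\item For $F=\sqrt{1+|y|^2}$, write $F(X)=F_0(R)$. Then $0\leq F_0'\leq1$, and $\E F_0'(R)\geq1/2$ because $\E R^2\geq n/2$ and $\Var(R)\leq1$. We have $\cS(F)=(0,\Cov(Z,F_0(R)),0)$. Integrating by parts against $S$ and using \eqref{eq_vars},
$$\Cov(Z,F_0(R))=\kappa\,\E F_0'(R)-\kappa\Cov(\phi(R),F_0(R))\geq\kappa\big(\tfrac12-\sqrt{48\eta}\big)\geq\kappa/4 .$$
\end{itemize}
One of the three blocks of $\theta$ has norm at least $1/\sqrt3$. The corresponding test function in \eqref{eq_stein} gives $W_2(\mu,\pi)\geq c\kappa$.

\emph{Step 5: bounded dimensions.} If $2\leq d\leq2n_0$, take $n=1$, let $Y$ be a standard Gaussian variable, and define $X=(Y/\lambda,\zeta)$ as in Step 3, without the coordinate $Z$. Then $C_P\geq\|A\|_{op}=\lambda^{-2}$, so $\eps\leq\lambda-1\leq\kappa^2\leq Cd^{-1/3}\kappa^2$. The first two test functions of Step 4 give $W_2(\mu,\pi)\geq c\kappa$.
\end{proof}

\begin{thebibliography}{99}

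\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BK26} K. Balasubramanian and S. Kasiviswanathan, A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.

\bibitem{Biz26} P. Bizeul, Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.

\bibitem{BKL26} P. Bizeul, B. Klartag and J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.

\bibitem{Bor73} C. Borell, Complements of Lyapunov's inequality. \emph{Math. Ann.} 205 (1973).

\bibitem{Bou91} J. Bourgain, On the distribution of polynomials on high dimensional convex sets. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469, Springer, 1991.

\bibitem{BL76} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

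\bibitem{Caf00} L. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214 (2000).

\bibitem{CW01} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).

\bibitem{CK26} Y. Chen and B. Klartag, Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

\bibitem{CZ17} X. Cheng and D. Zhou, Eigenvalues of the drifted Laplacian on complete metric measure spaces. \emph{Commun. Contemp. Math.} 19 (2017).

\bibitem{CEK15} D. Cordero-Erausquin and B. Klartag, Moment measures. \emph{J. Funct. Anal.} 268 (2015).

\bibitem{CF20} T. A. Courtade and M. Fathi, Stability of the Bakry--\'Emery theorem on $\R^n$. \emph{J. Funct. Anal.} 279 (2020).

\bibitem{CF24} T. A. Courtade and M. Fathi, Stability of Klartag's improved Lichnerowicz inequality. arXiv:2404.12277.

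\bibitem{DPF17} G. De Philippis and A. Figalli, Rigidity and stability of Caffarelli's log-concave perturbation theorem. \emph{Nonlinear Anal.} 154 (2017).

\bibitem{Kla14} B. Klartag, Logarithmically-concave moment measures I. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{Kla23} B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica} (2023).

\bibitem{Let26} B. Letwin, The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

\bibitem{Put26} E. Putterman, Sharp stability for the (B)-theorem. arXiv:2608.08472.

\end{thebibliography}

\end{document}
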